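# A Short Proof of the Random Graph Shift Bound in Truncated-Spectrum vRKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the domain adaptation bound of Wan, Mu and Kaski for graph classification, in which the transfer penalty factors into discrepancy, geometry and amplitude. The original argument combines chaining, covering numbers, empirical Wasserstein rates and a stability theory for deformed random graph models. We show that none of these is needed. Applying the assumed smoothness of the reproducing kernel to one node at a time gains a factor $N^{-1/2}$ on graphs with $N$ nodes, and this factor already pays for the convergence term. The resulting bound is deterministic, two-sided and at least as strong as the original. Two examples delimit the statement, and a separate short argument covers a weaker kernel assumption.

## 1 Introduction

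Graph classifiers are often trained on one population of graphs and used on another. Random graph models (RGMs) make this shift precise: each class is generated from a latent distribution and a connectivity kernel, and both may change between domains.

In this setting, Wan, Mu and Kaski (2026), henceforth WMK, bound the target risk of a message-passing neural network (MPNN) whose loss lies in a vector-valued reproducing kernel Hilbert space (vRKHS). Their proof occupies four appendices. Most of it shows that the network on a sampled graph is close to its continuous limit, and that this limit is stable when the RGM is deformed. This raises a question: *how much of that analysis does the bound require?*

In this work, we show that both comparisons can be replaced by the fact that two vectors of norm at most $B$ are within $2B$ of each other. The reason is that WMK assume the reproducing kernel varies at most quadratically in the distance between graph signals. Changing one node moves a signal by $O(N^{-1})$, and hence the kernel by $O(N^{-2})$. Changing all the nodes in turn costs only $O(N^{-1})$. The square root of this gain multiplies the entire transfer penalty.

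**Contributions.** We prove WMK's main theorem from three elementary propositions, with probability one in place of $1-3\rho$, and we check that our bound is dominated by theirs. The statement needs care in two places. The abbreviated discrepancy in their main text is valid only for Hölder exponents $\alpha\ge1/2$, whereas we obtain their complete discrepancy for every $\alpha$. Also, their kernel assumption must be imposed on more than the supports of the data. Section 4 gives a counterexample for each point.

**Related Works.** We know of no proof other than WMK's, which draws on Keriven et al. (2020), Maskey et al. (2022) and Weed and Bach (2019). We keep their spectral step and their recursion for weight perturbations, and reprove both. Bounding a difference of risks by an RKHS norm times a transport cost follows Redko et al. (2017). The passage from a kernel to its feature map is as in Fiedler (2023, Theorem 4.6), and the layerwise size bound appears in Maskey et al. (2022). Replacing one coordinate at a time is a classical device (Lindeberg, 1922). Our contribution is to observe that here it makes the convergence and deformation analyses unnecessary.

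The supplementary Proposition 4.1 uses the standard coupling of mean-field theory (Sznitman, 1991). For related convergence rates of a fixed network, see Cordonnier et al. (2024) and Keriven and Viegas (2026).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. A graph $G=(Z,A)$ on $N$ nodes has a signal $Z\in\mathbb R^{N\times F}$ with rows $z_i$, and edge weights $a_{ik}\ge0$. Signals are compared by
$$d_\Sigma(Z,Z')=\min_{\sigma}\frac1N\sum_{i=1}^N\|z_{\sigma(i)}-z_i'\|,$$
where $\sigma$ ranges over permutations.

**Definition 2.1 (Random Graph Model).** Let $\mathcal X$ be a compact subset of a Euclidean space, with diameter at most $1$. An RGM $\Gamma=(W,P,f)$ consists of a bounded measurable symmetric kernel $W\ge0$, a probability measure $P$ on $\mathcal X$, and a bounded measurable map $f:\mathcal X\to\mathbb R^F$. To sample a graph, draw $x_1,\dots,x_N$ independently from $P$ and set $a_{ik}=W(x_i,x_k)$ and $z_i=f(x_i)$.

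**Problem Formulation.** In domain $D\in\{S,T\}$, a class $j\in\{1,\dots,C\}$ is drawn from a fixed distribution, and a graph is then sampled from $(W_D^j,P_D^j,f)$. Let $\mu_D$ be the law of its signal, and let
$$w=\max_j\mathcal W_2(P_S^j,P_T^j)\le1$$
be the largest latent Wasserstein 2-distance.

The hypothesis $h=h_{cls}\circ\bar h$ and the labeling function $g=g_{cls}\circ\bar g$ map input graphs to $\mathbb R^C$. As in WMK, the entrywise loss $\ell=|h-g|$ is a function of the signal, defined on the space $\mathcal Z\supseteq f(\mathcal X)^N$ of input signals. The risks are $\epsilon_D(h)=\mathbb E_{\mu_D}\|\ell(Z)\|_1$.

**Problem Setting.** The feature extractor $\bar h$ is an $n$-layer MPNN with message maps $\Phi_t$ and update maps $\Psi_t$. On an RGM it starts from $f^{(0)}=f$ and computes
$$m^{(t)}(x)=\frac{\int W(x,y)\,\Phi_t\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)\,dP(y)}{\int W(x,y)\,dP(y)},\qquad f^{(t)}=\Psi_t\big(f^{(t-1)},m^{(t)}\big).$$
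Its output is $\bar h(\Gamma)=\int f^{(n)}dP$. The denominator is the degree of $x$, and the message is zero if the degree vanishes. The same formulas, with the uniform measure on the nodes, define $\bar h(G)$ for a graph.

**Model Assumptions.** We use the following part of WMK's assumptions.

**(A1) Features.** $\|f(x)-f(y)\|\le L_f\|x-y\|^\alpha$ for some $\alpha\in(0,1]$.

**(A2) Networks.** The maps $\Phi_t,\Psi_t$ have Lipschitz constants $L_{\Phi_t},L_{\Psi_t}$ in the maximum norm. The classifier constants $K',K''$ satisfy, for all feature vectors $v,v'$ and input graphs $G$,
$$\|h_{cls}(v)-h_{cls}(v')\|\le\sqrt C\,K'\|v-v'\|_\infty,\qquad \|(h_{cls}-g_{cls})(\bar g(G))\|\le\sqrt C\,K''.$$

**(A3) Reproducing kernel.** $\mathcal H$ is a vRKHS of measurable maps $\mathcal Z\to\mathbb R^C$ with bounded kernel $K_\ell$. Thus $\langle u(Z),v\rangle=\langle u,K_Zv\rangle_{\mathcal H}$, where $K_Z=K_\ell(\cdot,Z)$. For all $Y,Z,Z'\in f(\mathcal X)^N$,
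$$\|K_\ell(Z,Y)\mathbf 1-K_\ell(Z',Y)\mathbf 1\|_\infty\le L_2\,d_\Sigma(Z,Z')^2 .$$

**(A4) Truncated spectrum.** For some probability measure $\mu$ on $\mathcal Z$, let $T_Ku=\int K_Zu(Z)\,d\mu(Z)$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be its leading eigenvalues, with $L_2(\mu)$-orthonormal eigenfunctions $\psi_i=\lambda_i^{-1}T_K\psi_i\in\mathcal H$. Then $\ell\in\operatorname{span}\{\psi_1,\dots,\psi_r\}$.

**(A5) Reachability.** Each input graph $G$ is compared with one of the class models $\Gamma$, for instance the one that generated it. Let $\bar h^*$ and $\bar g^c$ be the best-in-family and ground-truth continuous feature vectors of that model. There are a deformed RGM $\Gamma_\tau=(W_\tau,P_\tau,f)$ and a perturbed MPNN $\tilde h$, with Lipschitz maps $\tilde\Phi_t,\tilde\Psi_t$, such that
$$\|\tilde h(\Gamma_\tau)-\bar h^*\|_\infty\le\delta_{\rm opt}.$$
The approximation and labeling errors $\varepsilon_3$ and $\varepsilon_4$ are uniform bounds on $\|\bar h^*-\bar g^c\|_\infty$ and $\|\bar g^c-\bar g(G)\|_\infty$.

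*Remark 2.2.* We have made four conventions explicit.

- WMK write $\mu_D$ as a product of push-forward measures. Our proof only couples rows, so it also applies if each row has a prescribed class.
- Their Assumption C.10 leaves the range of $Z,Z'$ unspecified. We take it to include $f(\mathcal X)^N$. Example 2 shows that the data supports alone do not suffice.
- Edge weights are nonnegative, as the proof of their Lemma F.3 requires.
- The error $\varepsilon_4$ is a worst-case bound. Remark 3.4 covers its evaluation at a single sampled graph.

**Network Constants.** Set $B_0=\|f\|_\infty$ and
$$M_t=L_{\Phi_t}B_{t-1}+\|\Phi_t(0)\|_\infty,\qquad B_t=L_{\Psi_t}(B_{t-1}+M_t)+\|\Psi_t(0)\|_\infty .$$
Define $\tilde B_t$ likewise for the perturbed network, and put
$$R_t=\max\Big\{\tilde B_{t-1},\ \sup_{\|v\|_\infty\le\tilde B_{t-1}}\|\tilde\Phi_t(v)\|_\infty\Big\}.$$
The size of the perturbation in layer $t$ is
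$$a_t=L_{\Psi_t}\sup_{\|v\|_\infty\le B_{t-1}}\|(\tilde\Phi_t-\Phi_t)(v)\|_\infty+\sup_{\|v\|_\infty\le R_t}\|(\tilde\Psi_t-\Psi_t)(v)\|_\infty .$$
Finally, let
$$b_t=L_{\Psi_t}(1+L_{\tilde\Phi_t}),\qquad \Delta_\Theta=\sum_{t=1}^n a_t\prod_{t'>t}b_{t'} .$$
If the perturbation depends on the class model, we take the largest value of $\Delta_\Theta$.

## 3 Main Results

We first state the theorem and then describe its three factors. The proofs are in Appendix A.

**Theorem 3.1 (Main Theorem).** *Assume (A1)–(A5), and put*
$$\Delta^\circ=2CL_2L_f^2\,w^{2\alpha},\qquad \Xi^\circ=2B_n+\Delta_\Theta+\delta_{\rm opt}+\varepsilon_3+\varepsilon_4 .$$
*Then*
$$|\epsilon_T(h)-\epsilon_S(h)|\le\underbrace{\sqrt{\Delta^\circ}}_{\text{divergence}}\cdot\underbrace{\sqrt{\frac C{\lambda_r}}}_{\text{geometry}}\cdot\underbrace{\frac{K'\Xi^\circ+K''}{\sqrt N}}_{\text{amplitude}}.\tag{1}$$
*Consequently, for every $\rho\in(0,1/3)$, the bound that WMK assert with probability $1-3\rho$ holds with probability one:*
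$$\epsilon_T(h)\le\epsilon_S(h)+\sqrt{\Delta_D}\sqrt{\frac C{\lambda_r}}\,\big(K'\Xi+K''\big),\tag{2}$$
*where $\Xi=\sqrt{\Delta_N}+\Delta_{\Gamma,\Theta}+\delta_{\rm opt}+\varepsilon_3+\varepsilon_4$. Here $\Delta_D$ is their complete discrepancy. If $\alpha\ge1/2$, it may also be their abbreviated discrepancy $2C^2L'w$, with $L'=L_2L_f^2$.*

We need only the following facts about the quantities in (2). Here $C_{\mathcal X}\ge1$ and $D_{\mathcal X}\ge0$ are the covering constants of $\mathcal X$.

- **Discrepancy** (defined in WMK's Lemma E.2). The complete form is $\Delta_D=2CL_2L_f^2\sum_j\hat w_j^{2\alpha}$. Each $\hat w_j$ is an empirical latent distance plus nonnegative corrections, one of which is at least $2\cdot27^{D_{\mathcal X}/4}$.

- **Convergence** (defined in their Theorem F.5). The quantity $\Delta_N=O(N^{-1/(D_{\mathcal X}+1)}\log N+N^{-1})$ is a sum of nonnegative terms. Through their constants $S_4,S_5$, it contains
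$$7C_{\mathcal X}^2\big(C_1^2+C_2^2\|f\|_\infty^2\big)\log(2/\rho)\,N^{-1/(D_{\mathcal X}+1)},\tag{3}$$
where $B_n=C_1+C_2\|f\|_\infty$ is the solution of the recursion in Section 2.

- **Stability** (defined in their Theorem G.5). The quantity $\Delta_{\Gamma,\Theta}$ is a layerwise sum of products of the same form as $\Delta_\Theta$, plus two nonnegative deformation terms.

**Implication I (graph size).** In (1), every amplitude term carries the factor $N^{-1/2}$, and the latent dimension does not appear. Since (1) is deterministic, it also applies to a trained hypothesis.

**Implication II (strength of the kernel assumption).** Condition (A3) is restrictive. If $f(\mathcal X)$ is convex, subdividing a segment shows that $K_\ell(\cdot,Y)\mathbf 1$ is constant on $f(\mathcal X)^N$, so the two risks coincide. For discrete features they can differ, as in Example 1. Proposition 4.1 treats a less restrictive assumption.

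### 3.1 Node-by-Node Domain Divergence

The first step is the only one that involves the sampling model, and it supplies the factor $N^{-1/2}$.

**Proposition 3.2.** *Under (A1) and (A3), if $\ell\in\mathcal H$, then*
$$|\epsilon_T(h)-\epsilon_S(h)|\le\|\ell\|_{\mathcal H}\sqrt{\Delta^\circ/N}.$$

### 3.2 Spectrum-Amplitude Factorization

The second step converts the vRKHS norm of the loss into its size.

**Proposition 3.3.** *Under (A4), $\|\ell\|_{\mathcal H}\le\lambda_r^{-1/2}\|\ell\|_{L_2(\mu)}$.*

*Remark 3.4.* WMK also assume that classifier outputs have norm at most one, so $\|\ell(Z)\|\le2$. For $K'>0$, Propositions 3.2 and 3.3 alone then give (2) with $\Delta_N=4/(CK'^2N)$, which is of the order stated in their main text. This version holds whatever nonnegative values the other terms of $\Xi$ take. The next step is needed only to reach their explicit constants.

### 3.3 Hypothesis Disagreement Analysis

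With $N^{-1/2}$ already in hand, we need no estimate that improves with the graph size.

**Proposition 3.5.** *Under (A2) and (A5), $\|\bar h(G)-\bar g(G)\|_\infty\le\Xi^\circ$ for every input graph $G$.*

## 4 Examples

We use one construction to examine the sharpness of (1) and the two qualifications made in the introduction.

Let $C=3$, $0<s\le1/4$, $\mathcal X=\{0,w\}$, $f(0)=0$, $f(w)=s$ and $W\equiv1$. For every class, let $P_S^j=\delta_0$ and $P_T^j=\delta_w$. Use one MPNN layer, and let its message map, its update map and both classifiers be identities. Then $\bar h(G)=\bar z\mathbf 1$, where $\bar z$ is the mean node feature, and we may take $K'=1$ and $K''=0$. With $\bar g=c\,\bar h$,
$$\epsilon_T(h)-\epsilon_S(h)=3|1-c|s .$$

Let $K_\ell(Z,Z')=\bar z\bar z'I_3$, and let $\mu$ be the point mass at a constant signal of value $z_*>0$. On nonnegative signals, (A4) holds with $r=3$ and $\lambda_r=z_*^2$. In (A5), use the target model, no deformation or perturbation, and $\bar h^*=\bar g^c=cs\mathbf 1$. Then $\Delta_{\Gamma,\Theta}=\varepsilon_3=0$ and $\delta_{\rm opt}=|1-c|s$.

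**Example 1: Sharpness and the exponent of $w$.** Take $\mathcal Z=\{0,s\}^N$, $z_*=s$, $w=s^{1/\alpha}$ and $c=1/(2s)$. Then $L_f=1$ and $\varepsilon_4=1/2$. Condition (A3) holds with $L_2=N$, because $|\bar z-\bar z'|\le d_\Sigma(Z,Z')$ and every nonzero distance is at least $s/N$.

**Findings.** Fix $N$ and let $s\to0$. The risk gap tends to $3/2$ and the right side of (1) tends to $\sqrt{18}$, so (1) is sharp within a factor of $3$. With the abbreviated discrepancy, and any $L'$ depending only on $L_2,L_f,\alpha$, the penalty in (2) is $O(s^{1/(2\alpha)-1})$. That form is therefore false for $\alpha<1/2$.

**Example 2: The range of the kernel assumption.** WMK's proof uses the inequality in (A3) only through its consequence
$$\|K_Z\mathbf 1-K_{Z'}\mathbf 1\|_{\mathcal H}^2\le2CL_2\,d_\Sigma(Z,Z')^2.\tag{4}$$
Take $\mathcal Z=[0,1/2]^N$, $z_*=1/2$, $w=\alpha=1$, $c=0$ and $L_2=1/(2s)$. Then $L_f=s$ and $\varepsilon_4=0$. Inequality (4) holds on all of $\mathcal Z$. The inequality in (A3) holds for every $Y\in\mathcal Z$ when $Z,Z'$ lie in the data supports.

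**Findings.** Both forms of $\Delta_D$ are $O(s)$, uniformly in $N$. Thus (2) would give $3s\le O(\sqrt s)(s+\sqrt{\Delta_N})$, which fails for small $s$ and large $N$. Hence neither (4) nor (A3) restricted to the data supports implies the theorem. The affected step of the original argument bounds a supremum over $\mathcal Z$ by an estimate for one sampled graph.

In Example 2, $\mu$ is unrelated to the data. When it is a mixture of the data distributions, (4) does suffice. We record this because (4) allows any kernel with a Lipschitz feature map. Theorem 3.1 does not depend on it.

**Proposition 4.1.** *Assume (A1)–(A5), with the inequality in (A3) replaced by (4) on the data supports. Let $\mu$ be a mixture of the class-conditional signal laws, and compare each sampled graph with its generating model. Suppose that each class model has degrees at least $d_{\min}>0$, that $W,W_\tau\le W_{\max}$, and that*
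$$\sup_x\int|W_\tau(x,y)-W(x,y)|\,dP(y)+\Big\|\frac{dP_\tau}{dP}-1\Big\|_\infty\le\omega .$$
*Then*
$$|\epsilon_T(h)-\epsilon_S(h)|\le\sqrt{\frac{C\Delta^\circ}{\lambda_r}}\Big(K'\big(c_0N^{-1/2}+c_0\,\omega+\Delta_\Theta+\delta_{\rm opt}+\varepsilon_3+\varepsilon_4\big)+K''\Big),$$
*where $c_0$ depends only on the MPNN, $\|f\|_\infty$, $W_{\max}$ and $d_{\min}$.*

The two summands bounded by $\omega$ are the sources of WMK's two deformation terms. The proof is in Appendix C.

## 5 Conclusion

The random graph shift bound follows from a node-by-node use of kernel smoothness, an eigenfunction expansion, and the fact that averaging does not increase norms. Convergence and deformation estimates become relevant only when the kernel assumption is weakened, and in that case some condition linking $\mu$ to the data is needed.

## Appendix A: Proof of Theorem 3.1

### A.1 Bounding Domain Divergence

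*Proof of Proposition 3.2.* Put
$$k(Z,Y)=\langle K_Z\mathbf 1,K_Y\mathbf 1\rangle_{\mathcal H}=\mathbf 1^\top K_\ell(Z,Y)\mathbf 1 .$$
Given $Y,Z,Z'\in f(\mathcal X)^N$, turn $Z$ into $Z'$ by replacing one row at a time. Every intermediate signal lies in $f(\mathcal X)^N$, and step $i$ has $d_\Sigma$-length at most $\|z_i-z_i'\|/N$. Applying (A3) to each step gives
$$|k(Z,Y)-k(Z',Y)|\le\frac{CL_2}{N^2}\sum_i\|z_i-z_i'\|^2 .$$
Taking $Y=Z$ and $Y=Z'$, we obtain
$$\begin{aligned}\|K_Z\mathbf 1-K_{Z'}\mathbf 1\|_{\mathcal H}^2&=[k(Z,Z)-k(Z',Z)]+[k(Z',Z')-k(Z,Z')]\\&\le\frac{2CL_2}{N^2}\sum_i\|z_i-z_i'\|^2.\end{aligned}\tag{5}$$

Now couple $Z\sim\mu_S$ and $Z'\sim\mu_T$ as follows. Draw a common class $j$, and then draw the latent pairs $(x_i,x_i')$ independently from an optimal coupling of $P_S^j$ and $P_T^j$. By (A1) and Jensen's inequality, $\mathbb E\|z_i-z_i'\|^2\le L_f^2w^{2\alpha}$. The expectation of (5) is therefore at most $\Delta^\circ/N$.

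Since $\ell$ has nonnegative entries, $\|\ell(Z)\|_1=\langle\ell,K_Z\mathbf 1\rangle_{\mathcal H}$. By Cauchy–Schwarz,
$$|\epsilon_T(h)-\epsilon_S(h)|=\big|\mathbb E\langle\ell,K_{Z'}\mathbf 1-K_Z\mathbf 1\rangle_{\mathcal H}\big|\le\|\ell\|_{\mathcal H}\sqrt{\Delta^\circ/N}.\qquad\square$$

### A.2 Bounding the Function Norm

*Proof of Proposition 3.3.* The reproducing property gives $\langle u,T_Kv\rangle_{\mathcal H}=\langle u,v\rangle_{L_2(\mu)}$ for $u,v\in\mathcal H$. Hence $\langle\psi_i,\psi_k\rangle_{\mathcal H}=\delta_{ik}/\lambda_k$. Writing $\ell=\sum_{i\le r}c_i\psi_i$, we get
$$\|\ell\|_{\mathcal H}^2=\sum_{i\le r}c_i^2/\lambda_i\le\|\ell\|_{L_2(\mu)}^2/\lambda_r.\qquad\square$$

### A.3 Bounding the Disagreement

*Proof of Proposition 3.5.* Aggregation and pooling are averages, so they do not increase the maximum norm. By induction, on any input graph and on any RGM with feature map $f$, the messages of layer $t$ are bounded by $M_t$ and its features by $B_t$, provided the input features are bounded by $B_0$. For such inputs,
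$$\|\bar h(G)-\bar h(\Gamma_\tau)\|_\infty\le2B_n.\tag{6}$$
(Throughout, $\|f\|_\infty$ is understood to bound the node features of all input graphs, as it does when $\mathcal Z=f(\mathcal X)^N$. If $\mathcal Z$ contains larger signals, $B_0$ must be taken to be their bound, both in (1) and in (3). Remark 3.4 needs no such bound.) The same induction shows that the inputs of $\tilde\Psi_t$ are bounded by $R_t$.

Run both networks on the same model $\Gamma_\tau$, and let $E_t$ be the supremum distance between their features in layer $t$, so that $E_0=0$. The averaging weights agree, so the two messages differ by at most
$$\sup_{\|v\|_\infty\le B_{t-1}}\|(\tilde\Phi_t-\Phi_t)(v)\|_\infty+L_{\tilde\Phi_t}E_{t-1}.$$
In the update, first change the input of $\Psi_t$ and then replace $\Psi_t$ by $\tilde\Psi_t$. This gives $E_t\le a_t+b_tE_{t-1}$, and hence
$$\|\bar h(\Gamma_\tau)-\tilde h(\Gamma_\tau)\|_\infty\le E_n\le\Delta_\Theta .$$
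The triangle inequality along
$$\bar h(G),\quad\bar h(\Gamma_\tau),\quad\tilde h(\Gamma_\tau),\quad\bar h^*,\quad\bar g^c,\quad\bar g(G)$$
produces the five terms of $\Xi^\circ$. $\square$

### A.4 Combining the Bounds

By (A2), every input graph satisfies
$$\|\ell(Z)\|\le\sqrt C\big(K'\|\bar h(G)-\bar g(G)\|_\infty+K''\big).\tag{7}$$
Together with Propositions 3.2, 3.3 and 3.5, this proves (1).

To deduce (2), we compare terms.

- Since $w\le1\le\hat w_j$, we have $\Delta^\circ\le\Delta_D$. If $\alpha\ge1/2$, then $w^{2\alpha}\le w$, so the same holds for the abbreviated form.
- By (3) and $\rho<1/3$, we have $\Delta_N\ge\tfrac72(\log6)B_n^2/N\ge4B_n^2/N$.
- $\Delta_\Theta$ is the layerwise part of $\Delta_{\Gamma,\Theta}$ with coefficients $a_t,b_t$. Appendix B checks that these do not exceed WMK's explicit coefficients.

Thus $\Xi^\circ/\sqrt N\le\Xi$ and $K''/\sqrt N\le K''$, which proves (2). $\square$

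## Appendix B: Explicit Constants

WMK's appendix expresses the network constants through weight matrices, using Theorem 1 of Bernstein et al. (2020). We include its short proof. That result requires the condition number of a matrix $V$ to mean $\|V\|_{\rm op}/s(V)$, where $s(V)=\min_{\|v\|=1}\|Vv\|$. Inequality (1) itself needs no assumption on condition numbers.

**Lemma B.1 (Bernstein et al., 2020).** *Let $u=\sigma_L\circ V_L\circ\dots\circ\sigma_1\circ V_1$, where $\|\sigma_l(v)\|\ge\beta_0\|v\|$ and $\sigma_l$ is $\beta_1$-Lipschitz, with $0<\beta_0\le\beta_1$. Let $\tilde u$ have weights $V_l+\Delta V_l$. Suppose every $V_l$ and every nonzero $\Delta V_l$ has condition number at most $\kappa$. Put $q=\kappa^2\beta_1/\beta_0$ and $r_l=\|\Delta V_l\|_F/\|V_l\|_F$. Then*
$$\|\tilde u(v)-u(v)\|\le\gamma\|u(v)\|,\qquad\gamma=q^L\Big(\prod_l(1+r_l)-1\Big).$$

*Proof.* A matrix with $p$ columns satisfies $s(V)\le\|V\|_F/\sqrt p\le\|V\|_{\rm op}$. Hence
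$$\|\Delta V_l\|_{\rm op}\le\kappa^2r_l\,s(V_l),\qquad\|V_l+\Delta V_l\|_{\rm op}\le\kappa^2(1+r_l)\,s(V_l).$$
Suppose the inputs of layer $l$ satisfy $\|\tilde v-v\|\le e\|v\|$. Its outputs then differ by at most $\beta_1\kappa^2\big((1+r_l)e+r_l\big)s(V_l)\|v\|$, while the unperturbed output has norm at least $\beta_0s(V_l)\|v\|$. So the new relative error is at most $q\big((1+r_l)e+r_l\big)$. Since $q\ge1$, induction from $e=0$ finishes the proof. $\square$

**Classifier.** WMK take $K'$ to be the product of the spectral norms and activation Lipschitz constants of $h_{cls}$. Their conditioning assumption makes the matrices injective, so the input dimension is at most $C$, and the first inequality in (A2) follows. They take $K''=\gamma$, and the second inequality follows from Lemma B.1 and $\|g_{cls}\|\le1$.

**Feature extractor.** Let $\Delta_{\Phi_t}$ be the value of $\gamma$ for $\Phi_t$ times the square root of its output dimension, and define $\Delta_{\Psi_t}$ likewise. Lemma B.1 gives $\|(\tilde\Phi_t-\Phi_t)(v)\|_\infty\le\Delta_{\Phi_t}\|\Phi_t(v)\|_\infty$, and similarly for $\Psi_t$. With $\theta=\|W\|_\infty/d_{\min}\ge1$, it follows that
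$$\begin{aligned}
R_t&\le R_t':=\max\big\{\tilde B_{t-1},\ \theta(1+\Delta_{\Phi_t})(L_{\Phi_t}\tilde B_{t-1}+\|\Phi_t(0)\|_\infty)\big\},\\
a_t&\le\theta L_{\Psi_t}\Delta_{\Phi_t}M_t+\Delta_{\Psi_t}\big(L_{\Psi_t}R_t'+\|\Psi_t(0)\|_\infty\big),\\
b_t&\le L_{\Psi_t}+\theta L_{\Psi_t}L_{\tilde\Phi_t}.
\end{aligned}$$
The last two right sides are the coefficients $C_{T_2}+C_{T_4}$ and $L_\Psi+C_{T_3}$ derived in the proof of WMK's Theorem G.4. Their printed statements shift some layer indices and, in Theorem G.5, repeat a factor $L_\Psi$. We follow their derivation, with all message and update Lipschitz constants taken in the maximum norm.

## Appendix C: Proof of Proposition 4.1

Here $c$ denotes a constant with the same dependencies as $c_0$, which may change from line to line.

By (4) and Cauchy–Schwarz, (5) holds with $N$ in place of $N^2$. The proofs in Appendices A.1 and A.2 then give
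$$|\epsilon_T(h)-\epsilon_S(h)|\le\sqrt{\Delta^\circ/\lambda_r}\,\|\ell\|_{L_2(\mu)}.$$
In view of (7), Appendix A.3 and Minkowski's inequality, it suffices to replace (6), for each class model $\Gamma$ and $G$ sampled from it, by
$$\big(\mathbb E\|\bar h(G)-\bar h(\Gamma)\|_\infty^2\big)^{1/2}\le cN^{-1/2},\qquad\|\bar h(\Gamma)-\bar h(\Gamma_\tau)\|_\infty\le c\,\omega.\tag{8}$$

Both estimates come from one comparison. Let $\Gamma'=(W',P',f)$ satisfy $0\le W'\le W_{\max}$, and let $e_t(x)$ be the maximum-norm distance between the features of $\Gamma$ and $\Gamma'$ at $x$ in layer $t$. Put
$$\nu_x=W(x,\cdot)P,\qquad v_x=\Phi_t\big(f^{(t-1)}(x),f^{(t-1)}(\cdot)\big),$$
and define $\nu_x',v_x'$ likewise for $\Gamma'$. The degrees $d,d'$ and the messages $m,m'$ at $x$ satisfy
$$d\,(m'-m)=(d-d')\,m'+\int v_x\,d(\nu_x'-\nu_x)+\int(v_x'-v_x)\,d\nu_x' .$$
Since $d\ge d_{\min}$ and $\|m'\|_\infty\le M_t$, this gives
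$$e_t(x)\le c\Big(e_{t-1}(x)+\int e_{t-1}\,dP'+\zeta_t(x)\Big),\qquad\zeta_t(x):=\Big\|\int(1,v_x)\,d(\nu_x'-\nu_x)\Big\|_\infty .$$
Integrating against $P'$ and iterating from $e_0=0$, we obtain
$$\|\bar h(\Gamma')-\bar h(\Gamma)\|_\infty\le c\sum_{t=1}^n\int\zeta_t\,dP'+\Big\|\int f^{(n)}\,d(P'-P)\Big\|_\infty.\tag{9}$$

For $\Gamma'=\Gamma_\tau$, the measures $\nu_x'-\nu_x$ and $P'-P$ have total variation at most $c\,\omega$. The integrands are bounded, so (9) gives the second estimate in (8).

For the first, take $W'=W$ and $P'=N^{-1}\sum_i\delta_{x_i}$, so that $\bar h(\Gamma')=\bar h(G)$. Given $x_i$, the quantity $\zeta_t(x_i)$ is the norm of an average of $N$ bounded vectors, of which $N-1$ are independent and centered. Summing second moments over the coordinates gives $\mathbb E\,\zeta_t(x_i)^2\le c/N$. The last term of (9) obeys the same bound, and Minkowski's inequality completes the proof. $\square$
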